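\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Mistuning Bound for Over-Relaxed ADMM on Every Convex Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fran\c{c}a and Bento (2015) found the worst-case rate of the over-relaxed
Alternating Direction Method of Multipliers (ADMM) over a class of smooth,
strongly convex problems. In their formula, a penalty that is off by a factor
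$\chi$ costs about $\chi$ times more iterations. A worst-case formula, however,
does not tell how the method responds on the problem at hand. We prove that the
same law bounds the true convergence time on each individual convex problem,
with no smoothness or strong convexity. If $r$ is the contraction factor of $N$
iterations, then changing the penalty by a factor $\chi$ multiplies
$(1+r)/(1-r)$ by at most $(\sqrt{\chi}+\sqrt{\chi-1})^2$. This constant is
optimal for every $\chi$, and quadratic problems are not the worst case.
Conversely, on a compact range of penalties, every curve that obeys the law is,
up to scale and a factor $3$, the tuning curve of some problem. We also show
that relaxation in $(0,2]$ and reordering of the blocks can gain only an
absolute constant factor. Examples show that the law fails for monotone
operators and for diagonal penalties.
\end{abstract}

\section{Introduction}

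We study the linearly constrained problem
\begin{equation}\label{problem}
\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c
\end{equation}
in finite dimensions, under the following standing hypotheses.

\begin{assumption}\label{assumption}
Both $f$ and $g$ are closed proper convex functions, the Lagrangian of
\eqref{problem} has a saddle point, and $A$ and $B$ have full column rank.
\end{assumption}

The rank condition serves only to make the subproblems well posed.
Over-relaxed ADMM, with penalty $\rho>0$ and relaxation $0<\alpha\le2$, is
given in Algorithm~\ref{ADMM}.

\begin{algorithm}
\caption{Over-relaxed ADMM with parameters $(\alpha,\rho)$}\label{ADMM}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE $x_{t+1}=\argmin_x f(x)+\frac\rho2\|Ax+Bz_t-c+u_t\|^2$
\STATE $v_{t+1}=\alpha Ax_{t+1}+(1-\alpha)(c-Bz_t)$
\STATE $z_{t+1}=\argmin_z g(z)+\frac\rho2\|v_{t+1}+Bz-c+u_t\|^2$
\STATE $u_{t+1}=u_t+v_{t+1}+Bz_{t+1}-c$
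\ENDFOR
\end{algorithmic}
\end{algorithm}

A main purpose of rate bounds for this method is to guide the choice of
$(\alpha,\rho)$. Using the integral quadratic constraints of \cite{Lessard},
the authors of \cite{Nishihara} bounded the rate by a semidefinite program
when $f$ is smooth and strongly convex. That program was solved in closed form
in \cite{FB}; see also \cite{Giselsson}. These bounds are tight over a class of
problems. On a particular problem they can be far from the truth, and for many
problems to which ADMM is applied they give nothing.

This leaves open the question that a user faces. On one given problem, how
much can a wrong choice of parameters cost, compared with the true speed of
the best choice? We answer it here. The answer does not involve the dimension
or any condition number, and for the penalty we find the exact constant.

\section{Main results}

Our point of departure is the following formula, in which
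$\chi(x)=\max(x,1/x)$.

\begin{theorem}[See \cite{FB}]\label{th:FB}
Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient, let $A$ be
invertible with extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$,
and let $\alpha<2$. Put $\kappa=L\sigma_{\max}^2/(m\sigma_{\min}^2)$ and
$\rho_*=\sqrt{mL}/(\sigma_{\max}\sigma_{\min})$. Then $(z_t,u_t)$ converges
linearly with rate at most
\begin{equation}\label{FBrate}
\tau=1-\frac{\alpha}{1+\chi(\rho/\rho_*)\sqrt\kappa}.
\end{equation}
\end{theorem}

At $\alpha=2$, formula \eqref{FBrate} reads
$(1+\tau)/(1-\tau)=\chi(\rho/\rho_*)\sqrt\kappa$. This is the form that will
extend to individual problems.

To define the true speed we use the Douglas--Rachford form of ADMM
\cite{Eckstein}. Let $\phi(p)=\inf\{f(x):Ax=p\}$ and
$\psi(p)=\inf\{g(z):c-Bz=p\}$, which are closed, proper and convex. Write
$R_h=2\prox_h-I$, a nonexpansive map, and $w_t=c-Bz_t+u_t$. After the first
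iteration we have $c-Bz_t=\prox_{\psi/\rho}(w_t)$, so $w_t$ determines the
state, and
\begin{equation}\label{DR}
w_{t+1}=\left(1-\tfrac\alpha2\right)w_t+\tfrac\alpha2\,
R_{\phi/\rho}R_{\psi/\rho}\,w_t .
\end{equation}
From now on we study \eqref{DR} with an arbitrary $w_0$. Call $(p_*,y_*)$ a
KKT pair if $y_*\in\partial\psi(p_*)$ and $-y_*\in\partial\phi(p_*)$. The fixed
points of \eqref{DR} are the points $p_*+y_*/\rho$, and they form a nonempty
closed convex set. We leave aside the trivial case where this set is the whole
space. The distance $d(w)$ to it never increases along \eqref{DR}.

Fix a radius $D\in(0,\infty]$ and define
\begin{align*}
r_N(\alpha,\rho)&=\sup\{d(w_N)/d(w_0):0<d(w_0)\le D\},\\
H_N(\alpha,\rho)&=(1+r_N)/(1-r_N)\in[1,\infty],\\
T(\alpha,\rho)&=\inf\{N:r_N(\alpha,\rho)\le1/2\}.
\end{align*}
The problem is fixed in these definitions, and only the starting point varies.
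We call $T$ the \emph{halving time}. Since $r_{N+M}\le r_Nr_M$, the error is
reduced by a factor $\eps$ within $T\lceil\log_2(1/\eps)\rceil$ iterations.

Exact rates as functions of $\rho$ are known for special quadratic problems
\cite{Ghadimi,FBnetwork}, and the local rate of polyhedral problems does not
depend on $\rho$ \cite{Liang}. For general problems, the closest result we know
is the equivalence between linear convergence and error bounds
\cite{vanTreek}. For $\alpha=1$ it places $T$ between constant multiples of $K$
and $K^2$, where $K$ is the error-bound constant, and both ends occur. A
comparison of two penalties through $K$ therefore loses a square.
Section~\ref{sec:examples} shows that for monotone operators this loss is real.
Our method is related to the comparison of evolution equations that differ in
a linear damping term, an idea that goes back to Haraux \cite{Haraux} and is
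developed quantitatively in \cite{Toolbox}. The quadratic case of the next
theorem can also be viewed as a Schwarz--Pick inequality in $\rho$. That view
requires analytic dependence on $\rho$, which general convex problems lack.

\begin{theorem}\label{th:main}
Let $0<\alpha\le2$, $\rho,\tilde\rho>0$ and $\chi=\chi(\tilde\rho/\rho)$. For
every problem and every $N$,
\begin{equation}\label{harnack}
H_N(\alpha,\tilde\rho)\le\Gamma(\chi)\,H_N(\alpha,\rho),
\end{equation}
where $\Gamma(\chi)=(\sqrt\chi+\sqrt{\chi-1})^2$. In particular,
\begin{equation}\label{law}
T(\alpha,\tilde\rho)\le5\chi\,T(\alpha,\rho).
\end{equation}
If $f$ and $g$ are quadratic, possibly restricted to affine subspaces, then
\eqref{harnack} holds with $\chi$ in place of $\Gamma(\chi)$.
\end{theorem}

The constraints in \cite{Nishihara,FB} compare a run of the algorithm with its
fixed point. We use instead a quadratic constraint between runs on two
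different problems. Call a closed convex function $h$ \emph{centered} if
$h\ge0=h(0)$; its conjugate $h^*$ is then centered too. For $a,b\ge1$, we say
that centered functions $h,\tilde h$ are \emph{$(a,b)$-coupled} if
\begin{equation}\label{cross}
\ip p{\tilde v}+\ip{\tilde p}v\le a\ip pv+b\ip{\tilde p}{\tilde v}
\end{equation}
whenever $v\in\partial h(p)$ and $\tilde v\in\partial\tilde h(\tilde p)$. A
sufficient condition is that, for all $p$,
\begin{equation}\label{values}
b\,\tilde h(p/b)\le a\,h(p),\qquad a\,h(p/a)\le b\,\tilde h(p).
\end{equation}
Indeed, the Fenchel--Young inequality then gives
\begin{align*}
\ip p{\tilde v}&\le b\tilde h(p/b)+b\tilde h^*(\tilde v)
\le ah(p)+b\tilde h^*(\tilde v),\\
\ip{\tilde p}v&\le ah(\tilde p/a)+ah^*(v)\le b\tilde h(\tilde p)+ah^*(v).
\end{align*}
Their sum is \eqref{cross}, because $h(p)+h^*(v)=\ip pv$ and likewise for
$\tilde h$.

\begin{lemma}\label{lem:compare}
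Let $\Phi,\tilde\Phi$ be $(a,b)$-coupled, and likewise $\Psi,\tilde\Psi$.
Consider \eqref{DR} with penalty $1$ and the same $\alpha$ for $(\Phi,\Psi)$
and for $(\tilde\Phi,\tilde\Psi)$, with fixed point sets $W$ and $\tilde W$.
Let $r$ be the factor $r_N$ of the first iteration. Suppose that
$0<\|\tilde w_0\|\le D$ and put
$\tilde r=\dist(\tilde w_N,\tilde W)/\|\tilde w_0\|$. Then
\[
\frac{1+\tilde r}{1-\tilde r}\le\Gamma(ab)\,\frac{1+r}{1-r}.
\]
\end{lemma}

\begin{proof}
Both fixed point sets contain $0$, so $\tilde r\le1$. We may assume
$r<\tilde r$. Consider the convex quadratic form
\begin{align*}
V(w,\tilde w)&=a\|w\|^2-2\ip w{\tilde w}+b\|\tilde w\|^2\\
&=b\|\tilde w-w/b\|^2+(a-1/b)\|w\|^2 .
\end{align*}
The map $R_h$ sends $p+v$ to $p-v$, where $v\in\partial h(p)$. Expanding the
squares shows that \eqref{cross} is equivalent to
$V(p-v,\tilde p-\tilde v)\le V(p+v,\tilde p+\tilde v)$. Thus neither reflection
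increases $V$, and by convexity $V(w_t,\tilde w_t)$ is nonincreasing along any
two runs.

Next we show that $W/b\subset\tilde W$. A point of $W$ has the form $p+v$ with
$v\in\partial\Psi(p)$ and $-v\in\partial\Phi(p)$. Then
$\Psi(p)+\Psi^*(v)=\ip pv=-\Phi(p)-\Phi^*(-v)$, so all these terms vanish.
Hence $(p,0)$ and $(0,v)$ lie in the graph of $\partial\Psi$. Inserting them
in \eqref{cross} gives $\ip{\tilde p-p/b}{\tilde v}\ge0$ and
$\ip{\tilde p}{\tilde v-v/b}\ge0$ on the graph of $\partial\tilde\Psi$. By
maximal monotonicity, $(p/b,0)$ and $(0,v/b)$ belong to that graph. Therefore
$\tilde\Psi(p/b)=\tilde\Psi^*(v/b)=0=\ip pv$, which gives
$v/b\in\partial\tilde\Psi(p/b)$. In the same way
$-v/b\in\partial\tilde\Phi(p/b)$, so $(p+v)/b\in\tilde W$.

Now start the first iteration at $w_0=s\tilde w_0$, with $s=\sigma/a$ and
$0<\sigma\le1$, and measure lengths in units of $\|\tilde w_0\|$. We have
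$\dist(w_N,W)=sr'$ for some $r'\le r$. Hence $\|w_N\|\ge sr'$ and, by the
inclusion just proved, $\|\tilde w_N-w_N/b\|\ge\tilde r-sr'/b\ge0$. The
monotonicity of $V$ yields
\[
b\tilde r^2-2sr'\tilde r+as^2r'^2\le as^2-2s+b .
\]
Since $as\le1$, the left side decreases in $r'$ on $[0,\tilde r]$, so we may
replace $r'$ by $r$. After rearranging,
\begin{equation}\label{key}
2(1-r\tilde r)\le\sigma(1-r^2)+\frac{ab}{\sigma}(1-\tilde r^2).
\end{equation}
Letting $\sigma\to0$ rules out $\tilde r=1$. Write $r=\tanh\theta$,
$\tilde r=\tanh\tilde\theta$ and $\lambda=\cosh\tilde\theta/\cosh\theta$. Then
\eqref{key} becomes
\[
2\cosh(\tilde\theta-\theta)\le\sigma\lambda+ab/(\sigma\lambda).
\]
If $\lambda\ge\sqrt{ab}$, the choice $\sigma=\sqrt{ab}/\lambda$ gives
$\cosh(\tilde\theta-\theta)\le\sqrt{ab}$. Otherwise the same bound holds
because $\cosh(\tilde\theta-\theta)\le\lambda$. Thus
$e^{2(\tilde\theta-\theta)}\le\Gamma(ab)$, which is the claim.
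\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a starting point for the penalty $\tilde\rho$, and let
$p_*+y_*/\tilde\rho$ be the fixed point nearest to it. The functions
\begin{equation}\label{center}
\begin{aligned}
\phi_0(p)&=\phi(p_*+p)-\phi(p_*)+\ip{y_*}p,\\
\psi_0(p)&=\psi(p_*+p)-\psi(p_*)-\ip{y_*}p
\end{aligned}
\end{equation}
are centered. For any $\rho$, moving the origin to $p_*+y_*/\rho$ turns
\eqref{DR} into the iteration with penalty $1$ for
$(\phi_0/\rho,\psi_0/\rho)$. We thus have to couple a centered $h$ with
$\tilde h=(\rho/\tilde\rho)h$. Since $h(p/\chi)\le h(p)$, condition
\eqref{values} holds with $(a,b)=(1,\chi)$ if $\tilde\rho\ge\rho$, and with
$(a,b)=(\chi,1)$ otherwise. Lemma~\ref{lem:compare} and a supremum over
starting points give \eqref{harnack}.

If $N=T(\alpha,\rho)$ is finite, then $H_N(\alpha,\tilde\rho)\le3\Gamma$, and
so $r_N(\alpha,\tilde\rho)\le e^{-2/(3\Gamma)}$. The error is halved after
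$\lceil\frac32\Gamma\ln2\rceil$ blocks of $N$ iterations. This number is at
most $5\chi$ because $\Gamma\le4\chi-2$.

In the quadratic case $h(p)=\frac12\ip p{Qp}$ on a subspace, and
$\tilde h=kh$ with $k=\chi^{\pm1}$. Then \eqref{cross} reads
$(1+k)\ip p{Q\tilde p}\le a\ip p{Qp}+bk\ip{\tilde p}{Q\tilde p}$. This holds
with $a=b=(\chi^{1/2}+\chi^{-1/2})/2$, for which $\Gamma(ab)=\chi$.
\end{proof}

The argument also covers problems on which convergence is not linear.

\begin{corollary}\label{cor:sublinear}
Fix $\alpha$, $D<\infty$ and $\beta>0$. Let
$e_t(\rho)=\sup\{d(w_t):d(w_0)\le D\}$. If $e_t(\rho)=O(t^{-\beta})$ for one
penalty, then the same is true for every penalty.
\end{corollary}

\begin{proof}
Fix $\tilde\rho$. Given $\eps\in(0,D]$, choose $N=O(\eps^{-1/\beta})$ with
$e_N(\rho)\le\eps/(2\chi)$, and take a start for $\tilde\rho$ whose error lies
in $[\eps,D]$. For $\sigma=1$, the proof of \eqref{key} uses a single run with
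penalty $\rho$. For that run $s\ge1/\chi$, and hence $r'\le1/2$. So either
$\tilde r\le1/2$, or \eqref{key} holds with $r=1/2$, that is,
$(\tilde r-\frac12)^2\le(\chi-1)(1-\tilde r^2)$. In both cases
$\tilde r\le1-1/(32\chi)$. The error therefore drops from $2\eps$ to $\eps$
in $O(\eps^{-1/\beta})$ iterations, and we sum over dyadic values of $\eps$.
\end{proof}

The worst case in Theorem~\ref{th:FB} is quadratic, so one might expect the
true constant in \eqref{harnack} to be $\chi$. The next result shows that it
is $\Gamma(\chi)$.

\begin{theorem}\label{th:sharp}
Let $D<\infty$, $\rho>0$ and $\chi>1$. For every $\delta\in(0,1)$ there are a
problem and an $N$ such that
\[
r_N(2,\rho)\le\delta,\qquad r_N(2,\chi\rho)\ge\sqrt{1-1/\chi}-2\delta .
\]
Hence $\Gamma(\chi)$ in \eqref{harnack} cannot be replaced by any smaller
number.
\end{theorem}

We first produce this behavior with time-varying gradient flows in the plane,
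and then embed the flows in one fixed problem. Given centered functions
$h_1,\dots,h_M$ on $\mathbb R^2$, the \emph{fast flow} follows their
subgradient flows in order, each for time $1$. The \emph{slow flow} follows
each for time $1/\chi$.

\begin{lemma}\label{lem:plane}
For every $\eta>0$ there are centered $h_1,\dots,h_M$ with Lipschitz gradients
such that the fast flow maps the unit disc into the disc of radius $\eta$,
while the slow flow maps $(1,0)$ to a point of norm at least
$\sqrt{1-1/\chi}-\eta$.
\end{lemma}

\begin{proof}
The flows are nonexpansive, so errors made in finitely many stages at most add
up. If two convex functions differ by at most $\eps$, the subgradient
inequality shows that their flows from a common point stay within
$2\sqrt{\eps t}$ of each other. It is therefore enough to find Lipschitz
functions $h_i$, and then to replace them by Moreau envelopes.

Say that we are in state $(s,X,Y)$, with $Y\ge0$, if in some orthonormal
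coordinates the fast image of the disc lies in $[0,s]\times\{0\}$ and the slow
point is $(X,Y)$. Taking for $h_1$ the distance to $[0,1]\times\{0\}$ puts us
in state $(1,1,0)$. We track
\[
v=s^2-2sX+\chi(X^2+Y^2),
\]
which starts at $\chi-1$. The following two motions can be realized to any
accuracy.

\emph{Turning.} Let $X>s/\chi$ and
$h(x)=s\sin\theta\,|x_1\sin\theta+x_2\cos\theta|$, with $\theta>0$ small. The
fast flow projects the segment onto the line spanned by
$(\cos\theta,-\sin\theta)$, which we take as the new first axis. The slow point
gets the coordinates
\[
\big(X\cos\theta-Y\sin\theta,\ (X-s/\chi)\sin\theta+Y\cos\theta\big).
\]
Up to $O(\theta^2)$, this is a rotation by $\theta$ about $(s/\chi,0)$.
Repeating the step with $\theta\to0$, we can move $(X,Y)$ counterclockwise
about $(s/\chi,0)$ as long as $X>s/\chi$. This preserves $s$ and $v$.

\emph{Cutting.} Let $Y>0$, $0<\theta\le s$ and
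$h(x)=\max\{0,\,\theta(x_1-s+\theta),\,kx_2\}$, where $k\ge0$ is the smallest
number with $k(Y-k/\chi)\ge\theta(X-s+\theta)_+$. For small $\theta$ and $Y$
bounded away from zero, $k=\theta(X-s)_+/Y+O(\theta^2)$. The fast flow shortens
the segment to length $s-\theta$. Along the slow flow the piece $kx_2$ stays
active, so $X$ is unchanged and $Y$ decreases by $k/\chi$. Repeating the step
with $\theta\to0$, we can decrease $s$ with $X$ fixed and
$\mathrm d(\chi Y^2)=2(X-s)_+\,\mathrm ds$, until $s=0$ or $Y=0$. The endpoint
$Y=0$ is approximated by stopping just before it. This motion preserves $v$
while $s\le X$.

Fix $0<\beta<1-1/\chi$. Turn until $X=1-\beta$, and then cut. While $s$
descends from $1$ to $X$, the value of $v$ drops by $\beta^2$. From then on we
keep $s\le X\le1-\beta$ and $v=\chi-1-\beta^2$. Whenever a cut ends with
$Y=0<s$, we have
\[
(X-s)^2=v-(\chi-1)X^2\ge\beta\big(2(\chi-1)-\chi\beta\big)>0 .
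\]
We then turn until $X=s$, which makes $Y$ positive, and cut again. Each such
turn lowers $X$ by at least a fixed amount, so after finitely many of them a
cut ends with $s=0$. At that point $X^2+Y^2=(\chi-1-\beta^2)/\chi$, and we take
$\beta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By scaling we may take $\rho=D=1$. Take $h_1,\dots,h_M$ from
Lemma~\ref{lem:plane} with $\eta=\delta/4$, and let $\ell/(4M)$ be a Lipschitz
constant for their gradients. We will choose a large $\Lambda\ge\ell$, and then
a large multiple $N$ of $4M$.

\emph{The problem.} Split $\{1,\dots,N/4\}$ into $M$ consecutive blocks of
equal length. Put $G_k=(4M/N)h_i$ for $k$ in the $i$th block, and $G_k=0$ for
$k>N/4$. The exponential formula \cite{Brezis} states that $(\prox_{th/n})^n$
converges to the flow of $h$ at time $t$. So as $N\to\infty$, the composition
of the maps $\prox_{G_k}$ tends to the fast flow, and that of the maps
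$\prox_{G_k/\chi}$ tends to the slow flow. The convergence is uniform on the
disc, since all the maps are nonexpansive.

Let $\Pi$ be the projection onto the disc of radius $\delta/\Lambda$, and let
$U=\frac{\Lambda}{2N}\Pi$. Then $U=\prox_E$, where
$E(x)=\frac12(2N/\Lambda-1)|x|^2$ for $|x|\le\delta/(2N)$ and $E(x)=\infty$
otherwise. For $p=(p_1,\dots,p_{2N+1})$ with $p_j\in\mathbb R^2$, set
\begin{align*}
\psi(p)&=\tfrac12|p_{2N+1}|^2+\tfrac12\sum_{k=1}^NG_k(p_{2k-1}+p_{2k}),\\
\phi(p)&=\tfrac12|p_1|^2+\tfrac12\sum_{k=1}^NE^*(p_{2k}+p_{2k+1})\\
&\qquad+\tfrac12\sum_{k=1}^NE(p_{2k}-p_{2k+1}),
\end{align*}
where $\psi$ is restricted to the subspace $\{p_{2k-1}=p_{2k}\text{ for all }k\}$.
Both functions are centered. We take $f=\phi$, $g=\psi$, $A=-B=I$ and $c=0$.

Each reflection acts separately on its pairs of sites. At penalty $1$, a
computation in the variables $p_j\pm p_{j+1}$ shows that the two values in a
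pair exchange places, and that a value $\xi$ whose partner is $\zeta$ becomes
\begin{align}
&\xi-(I-\prox_{G_k})(\xi+\zeta)&&\text{under }R_\psi,\label{rule1}\\
&\xi-U(\xi+\zeta)-U(\xi-\zeta)&&\text{under }R_\phi.\label{rule2}
\end{align}
The unpaired end site is set to zero. We may thus regard the values as
\emph{pulses}, each moving one site per reflection in a fixed direction. A
pulse is erased when it reaches an end, where a \emph{new} pulse of value zero
starts back. After $N$ iterations the only original pulse left is the
\emph{main} one, which started at site $1$.

\emph{Pulses interact weakly.} Let $\|w_0\|\le1$. Follow a pulse, and consider
the sum of the squared values strictly ahead of it. When the pulse meets
$\zeta$, this sum drops by at least $|\zeta|^2$, because the maps on the
remaining sites are nonexpansive and fix zero. The partners of any pulse
therefore satisfy
\begin{equation}\label{flux}
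\textstyle\sum|\zeta|^2\le\|w_0\|^2 .
\end{equation}
Both rules are $(\Lambda/N)$-Lipschitz in $\zeta$. For $\zeta=0$ they reduce to
the nonexpansive maps $\prox_{G_k}$ and $S=I-2U$; call this the free evolution.
By \eqref{flux} and the Cauchy--Schwarz inequality, during $N$ iterations every
pulse stays within $\Lambda\sqrt{2/N}\,\|w_0\|$ of its free evolution.

\emph{The main pulse.} Its free evolution never increases in norm. The map $S$
moves points by at most $\delta/N$, so after $N/4$ iterations the norm is at
most $\delta/2+o(1)$. Outside the disc of radius $\delta/\Lambda$, the map $S$
lowers the norm by exactly $\delta/N$. The pulse is thus inside that disc after
$N/2$ further iterations. In the last $N/4$ iterations it is multiplied by
$(1-\Lambda/N)^{N/4}$. Its free evolution therefore ends with norm at most
$e^{-\Lambda/4}\|w_0\|$.

\emph{The new pulses.} Their free evolution is zero, so for large $N$ their
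norms stay below $\delta/(2\Lambda)$. If also $|\zeta|\le\delta/(2\Lambda)$,
then \eqref{rule2} multiplies $\xi$ by $1-\Lambda/N$. By \eqref{flux} there are
at most $4\Lambda^2/\delta^2$ exceptions to this. In those, \eqref{rule2} does
not increase $|\xi|$, since it equals $\frac12[S(\zeta+\xi)-S(\zeta-\xi)]$.
Rule \eqref{rule1} increases $|\xi|$ by at most $\ell|\zeta|/N$. For large $N$,
a new pulse present at time $N$ thus has norm at most
\[
\frac{2\ell}N\sum_{t=0}^{N-1}(1-\Lambda/N)^{N-t}|\zeta_t| ,
\]
where $\zeta_t$ is its partner in $w_t$, taken to be zero before the pulse
exists. At each time, distinct pulses have distinct partners, and
$\|w_t\|\le\|w_0\|$. By Minkowski's inequality the new pulses together have
Euclidean norm at most $(2\ell/\Lambda)\|w_0\|$.

Altogether, for $\Lambda$ and then $N$ large,
\[
\|w_N\|\le\Big(e^{-\Lambda/4}+\Lambda\sqrt{2/N}+\frac{2\ell}\Lambda\Big)\|w_0\|
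\le\delta\|w_0\| .
\]
Since the fixed point set is convex, it is $\{0\}$. So $(0,0)$ is the only KKT
pair, and $r_N(2,1)\le\delta$.

\emph{Penalty $\chi$.} Start with $(1,0)$ at site $1$ and zero elsewhere. The
leading value advances one site per reflection and meets only zeros. The map
$R_{\psi/\chi}$ applies $\prox_{G_k/\chi}$ to it. The map $R_{\phi/\chi}$
applies $\prox_{E^*/\chi}-\prox_{E/\chi}$, which moves it by at most
$\delta/N$, because the domain of $E$ has radius $\delta/(2N)$ and $E^*$ is
$\delta/(2N)$-Lipschitz. After $N$ iterations the leading value is within
$\delta+o(1)$ of the slow flow of $(1,0)$. This gives the bound on
$r_N(2,\chi)$. Finally, $(1+r)/(1-r)=\Gamma(\chi)$ at $r=\sqrt{1-1/\chi}$, and
we let $\delta\to0$.
\end{proof}

We turn to the other two choices that a user makes, the relaxation and the
order of the blocks. Exchanging the blocks exchanges the two reflections in
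\eqref{DR}, up to an isometry. Let $T'$ be the halving time for either order.

\begin{theorem}\label{th:alpha}
There is an absolute constant $C$ such that, for every problem, all
$0<\alpha<2$, $0<\alpha'\le2$ and all $\rho,\rho'>0$,
\begin{equation}\label{full}
T(\alpha,\rho)\le C\,\frac{\chi(\rho/\rho')}{\alpha(2-\alpha)}\;
\alpha'\,T'(\alpha',\rho').
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{law} we may assume $\rho=\rho'$, and by scaling that both equal $1$.
Let $R=R_\phi R_\psi$, $\lambda=\alpha/2$, $\lambda'=\alpha'/2$ and
$F=(1-\lambda)I+\lambda R$. We use two classical facts, valid for every
nonexpansive $R$ with a fixed point. The first is the residual bound
\cite{BC}
\begin{equation}\label{residual}
\lambda(1-\lambda)\,t\,\|w_t-Rw_t\|^2\le d(w_0)^2 .
\end{equation}
It holds because the residual is nonincreasing, and each step lowers $d^2$ by
at least $\lambda(1-\lambda)$ times its square. The second is an estimate of
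Chernoff type \cite{Miyadera}, valid for $0<\lambda\le1$. With
$\gamma=\|w-Rw\|$,
\begin{equation}\label{chernoff}
\|F^nw-R^kw\|\le\gamma\sqrt{(k-n\lambda)^2+n\lambda}.
\end{equation}
To check it, call the left side $\Delta_{n,k}$. We have
$\Delta_{0,k}\le k\gamma$, $\Delta_{n,0}\le n\lambda\gamma$ and
$\Delta_{n,k}\le(1-\lambda)\Delta_{n-1,k}+\lambda\Delta_{n-1,k-1}$. By
induction $\Delta_{n,k}\le\gamma\,\mathbb E|k-Z|$ with $Z$ binomial with
parameters $(n,\lambda)$, and \eqref{chernoff} follows.

Let $n=2T'(\alpha',1)$, which we may assume finite, and let
$k=\lceil n\lambda'\rceil$ and $w=w_t$. If $T'$ refers to the same order, then
\eqref{chernoff} with $\lambda'$ gives
\[
d(R^{k+1}w)\le d(R^kw)\le d(w_0)/4+\gamma\sqrt{1+n\lambda'} .
\]
For the opposite order, apply the same argument to $R'=R_\psi R_\phi$ at the
point $R_\psi w$, whose residual is at most $\gamma$. Since
$R^{k+1}=R_\phi R'^kR_\psi$, and the two reflections map the two fixed point
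sets onto each other, we obtain the same bound on $d(R^{k+1}w)$. Now use
\eqref{chernoff} with $\lambda$ and $j=\lceil(k+1)/\lambda\rceil$ steps:
\[
d(w_{t+j})\le d(w_0)/4+2\gamma\sqrt{n\lambda'+4}.
\]
By \eqref{residual}, this is at most $d(w_0)/2$ when
$t=\lceil64(n\lambda'+4)/(\lambda(1-\lambda))\rceil$. Finally, a step with
relaxation $\alpha'$ has length at most $\alpha'$ times the error, so
$n\lambda'=\alpha'T'\ge1/2$. Hence
$t+j=O\big(\alpha'T'/(\alpha(2-\alpha))\big)$.
\end{proof}

Take for $(\alpha',\rho')$ the best parameters of the given problem. For
$\alpha$ bounded away from $2$, the bound \eqref{full} then has the shape of
$1/(1-\tau)$ in \eqref{FBrate}, with $\sqrt\kappa$ replaced by the true optimal
halving time. In particular, ADMM with $\alpha=1$, either order of the blocks,
and the best penalty among the powers of $2$ is within an absolute constant of
the best member of the whole family.

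Lemma~\ref{lem:compare} also compares different problems. It shows that the
speed of ADMM is governed by the growth of the objective away from the
solution, whatever its derivatives do.

\begin{theorem}\label{th:model}
Suppose that the KKT pair is unique and that the functions \eqref{center}
satisfy
\[
mQ_1\le\phi_0\le LQ_1,\qquad mQ_2\le\psi_0\le LQ_2 ,
\]
where $0<m\le L$ and $Q_1,Q_2$ are centered and positively homogeneous of
degree two. Let $T_Q$ be the halving time for the model problem $(Q_1,Q_2)$.
Then $T(\alpha,\sqrt{mL}\,\rho)$ and $T_Q(\alpha,\rho)$ are within a factor
$5\sqrt{L/m}$ of each other, for all $\alpha$ and $\rho$.
\end{theorem}

\begin{proof}
The functions $h=Q_1/\rho$ and $\tilde h=\phi_0/(\sqrt{mL}\,\rho)$ satisfy
\eqref{values} with $a=b=(L/m)^{1/4}$, and so do the corresponding functions
for $Q_2$ and $\psi_0$. The inclusion $W/b\subset\tilde W=\{0\}$ shows that the
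model also has a unique fixed point. Apply Lemma~\ref{lem:compare} in both
directions, and conclude as for \eqref{law}.
\end{proof}

The functions $Q_i$ may vanish or be infinite in some directions. A halving
time computed by linear algebra for a degenerate quadratic model thus carries
over, as both an upper and a lower bound, to nonsmooth problems with the same
growth.

\section{Examples}\label{sec:examples}

The examples in this section have $A=-B=I$ and $c=0$. The first explains why
we work with $r_N$ and $T$ rather than with the asymptotic rate. On
$\mathbb R^n$, let $\psi$ be the indicator of $\{p_1=p_2,\ p_3=p_4,\dots\}$,
and let $\phi$ be $p_1^2/2$ restricted to $\{p_2=p_3,\ p_4=p_5,\dots\}$. Then
$R_{\phi/\rho}R_{\psi/\rho}$ permutes the coordinates in a single cycle and
multiplies one of them by $\gamma=(\rho-1)/(\rho+1)$. Its $n$th power is
$\gamma I$. So $H_n(2,\rho)=\chi(\rho)$, and the quadratic constant in
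Theorem~\ref{th:main} is attained. The asymptotic rate $|\gamma|^{1/n}$ is zero
at $\rho=1$, yet tends to one with $n$ at every other penalty. It therefore
obeys no dimension-free comparison.

The bound \eqref{FBrate} has a single minimum in $\rho$. True tuning curves
need not: on a compact range, \eqref{law} is the only restriction on their
shape, up to constants.

\begin{theorem}\label{th:converse}
Let $0<\alpha\le2$, let $J\subset(0,\infty)$ be a compact interval, and let
$q:J\to(0,\infty)$ satisfy $q(\tilde\rho)\le\chi(\tilde\rho/\rho)\,q(\rho)$ for
all $\rho,\tilde\rho\in J$. For every large enough $\Lambda$ there are positive
definite quadratic forms $f,g$ with
\[
\Lambda q(\rho)\le T(\alpha,\rho)\le3\Lambda q(\rho)\qquad\text{for all }\rho\in J .
\]
\end{theorem}

\begin{proof}
In the plane, let $g$ have Hessian $\diag(\eps\mu,1/(\eps\nu))$ with
$\mu,\nu>0$, and let $f$ be $g$ rotated by the angle $\theta=\eps^{2/3}$. All
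estimates below are uniform on $J$ as $\eps\to0$. We have
$R_{g/\rho}=\diag(1,-1)Z$, where $Z=I-2\eps\Delta+O(\eps^2)$ is diagonal and
$\Delta=\diag(\mu/\rho,\nu\rho)$. If $\Omega$ is the rotation by a right angle,
then $R_{f/\rho}R_{g/\rho}=(e^{\theta\Omega}Z)^2$. The iteration matrix is thus
\[
F=I+\alpha\theta\Omega-2\alpha\eps\Delta+O(\theta^2).
\]
Since $(F-I)/(\alpha\theta)\to\Omega$, the matrix $F$ has complex conjugate
eigenvalues and an eigenbasis whose condition number tends to one. Since
$\theta^2=o(\eps)$, the eigenvalues have modulus
$\sqrt{\det F}=1-\alpha\eps\tr\Delta+o(\eps)$. The halving time of this block
is therefore
\begin{equation}\label{block}
\frac{(1+o(1))\ln2}{\alpha\eps\,(\mu/\rho+\nu\rho)} .
\end{equation}
Choose finitely many $\rho_j\in J$ such that every $\rho\in J$ has
$\chi_j^2\le3/2$ for some $j$, where $\chi_j=\chi(\rho/\rho_j)$. Take the direct
sum of the blocks with $\mu=\rho_j/q(\rho_j)$ and $\nu=1/(\rho_jq(\rho_j))$.
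Its halving time is the largest of theirs, namely
\[
\frac{(1+o(1))\ln2}{\alpha\eps}\,\max_j\frac{q(\rho_j)}{\chi_j+1/\chi_j}.
\]
By the hypothesis on $q$, the maximum lies between $\frac25q(\rho)$ and
$q(\rho)$. We finish by choosing $\eps$ so that
$\ln2/(\alpha\eps)=\frac{11}4\Lambda$.
\end{proof}

Even under the hypotheses of Theorem~\ref{th:FB}, then, a tuning curve can have
any number of arbitrarily deep valleys. For a single block, the penalty
$\rho_*=\sqrt{\mu/\nu}$ that minimizes \eqref{FBrate} is the one that
\emph{maximizes} the leading term of \eqref{block}.

The last two examples mark the limits of Theorem~\ref{th:main}. In both, the
iteration matrix is $F=I-\alpha\eps M+O(\eps^2)$, where $M$ is invertible and
is the sum of a skew-Hermitian matrix and a matrix $vv^*$. If no eigenvector of
the skew part is orthogonal to $v$, then all eigenvalues of $M$ have positive
real part. In that case $T=O(1/\eps)$, because
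$F^{\lceil s/\eps\rceil}\to e^{-\alpha sM}$. If instead $M$ has a simple
imaginary eigenvalue, then $F$ has an eigenvalue of modulus $1-O(\eps^2)$, and
$T$ is at least of order $1/\eps^2$. We write $\mathbf 1=(1,1)^T$.

\emph{Monotone operators.} On $\mathbb C^2\cong\mathbb R^4$, replace
$\partial\psi$ by $K=i\diag(0,1)$ and $\partial\phi$ by $-K+\eps G$, where
$G=i\diag(1,2)+\mathbf 1\mathbf 1^T$. Both maps are monotone. With
$Z=(I+K/\rho)^{-1}$ we find
\[
\rho M=Z^*GZ=i\diag\Big(1,\frac2{1+\rho^{-2}}\Big)
+(Z^*\mathbf 1)(Z^*\mathbf 1)^* .
\]
Both entries of $Z^*\mathbf 1$ are nonzero. So the first alternative holds for
every $\rho\ne1$, and the second holds for $\rho=1$. An arbitrarily small
change of the penalty can thus square the halving time, and no argument based
on monotonicity alone can prove \eqref{law}.

\emph{Diagonal penalties.} For $(p,p')\in\mathbb R^2\times\mathbb R^2$, let
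$\phi$ be the indicator of $\{p'=\eps p\}$, and let $\psi$ be
$\frac\eps2(p_1+p_2)^2$ restricted to $\{p'=0\}$. Use the penalty matrix
$\diag(1,1,1,k^2)$ with $k>0$, and measure errors in its norm. After rescaling
the last coordinate we obtain \eqref{DR} with
\[
M=\begin{bmatrix}\mathbf 1\mathbf 1^T&K\\-K&0\end{bmatrix},\qquad K=\diag(1,k).
\]
For $k\ne1$ the first alternative holds. For $k=1$ the eigenvalues of $M$ are
$1,1,\pm i$, and the second holds. The law therefore fails for diagonal
penalties, even on convex quadratic problems.

\section{Conclusion}

The factor $\chi$ in the worst-case formula of \cite{FB} reflects a property
of ADMM itself. On every convex problem with a saddle point, mistuning the
penalty by $\chi$ multiplies the halving time by at most $5\chi$. Behind this
lies inequality \eqref{harnack}, whose constant
$(\sqrt\chi+\sqrt{\chi-1})^2$ is optimal. Together with
Theorem~\ref{th:converse}, this describes the possible shapes of tuning curves
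on compact ranges, up to constants. A coarse logarithmic grid always contains a
nearly optimal penalty, whereas a locally optimal penalty can be arbitrarily
poor.

We proved optimality of the constant only for $\alpha=2$ and a finite radius
$D$, and we did not try to optimize $C$ in Theorem~\ref{th:alpha}. The best
constants for a fixed $\alpha<2$ remain to be found. Our arguments also leave
out $\alpha>2$, where the iteration need not be nonexpansive.

\begin{thebibliography}{99}

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization
algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.},
vol.~26, 2016.

\bibitem{Nishihara}
R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~I. Jordan, ``A general
analysis of the convergence of ADMM,'' in \emph{Proc. ICML}, 2015.

\bibitem{FB}
G.~Fran\c{c}a and J.~Bento, ``An explicit rate bound for over-relaxed ADMM,''
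arXiv:1512.02063, 2015.

\bibitem{Giselsson}
P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Automat. Control},
vol.~62, 2017.

\bibitem{Eckstein}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method
and the proximal point algorithm for maximal monotone operators,''
\emph{Math. Program.}, vol.~55, 1992.

\bibitem{Ghadimi}
E.~Ghadimi, A.~Teixeira, I.~Shames, and M.~Johansson, ``Optimal parameter
selection for the alternating direction method of multipliers (ADMM):
quadratic problems,'' \emph{IEEE Trans. Automat. Control}, vol.~60, 2015.

\bibitem{FBnetwork}
G.~Fran\c{c}a and J.~Bento, ``How is distributed ADMM affected by network
topology?'' arXiv:1710.00889, 2017.

\bibitem{Liang}
J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Local convergence properties of
Douglas--Rachford and ADMM,'' arXiv:1606.02116, 2016.

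\bibitem{vanTreek}
K.~van Treek, J.~F. Pe\~na, J.~C. Vera, and L.~F. Zuluaga, ``Linear convergence
and error bounds for optimization without strong convexity,''
arXiv:2510.27540, 2025.

\bibitem{Haraux}
A.~Haraux, ``Une remarque sur la stabilisation de certains syst\`emes du
deuxi\`eme ordre en temps,'' \emph{Portugal. Math.}, vol.~46, 1989.

\bibitem{Toolbox}
``A toolbox for quantitative rate comparisons of the long- and short-time decay
of degenerately dissipative systems,'' arXiv:2612.15865, 2026.

\bibitem{Brezis}
H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{Miyadera}
I.~Miyadera and S.~Oharu, ``Approximation of semi-groups of nonlinear
operators,'' \emph{T\^ohoku Math. J.}, vol.~22, 1970.

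\end{thebibliography}

\end{document}
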